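# STRONG KUHN-TUCKER WEIGHTS AND NONLINEAR WEIGHTED SUMS IN NONSMOOTH MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A locally Lipschitz multiobjective problem with at least three objectives is studied under arbitrary strictly increasing rescalings of the individual objectives. First, the strong Kuhn-Tucker weights are shown to be rigid. At almost every value that is properly efficient both before and after a rescaling, the rescaling has finite positive derivatives and the weights obey the chain rule. This needs no regularity condition, and it is false for two objectives. Second, let the feasible set be compact, and consider a compact set of efficient values whose solutions satisfy the generalized Cottle regularity condition. A necessary and sufficient condition on the weights is obtained for some rescaling to make positive weighted sums generate all efficient values near this set. Lipschitz continuity of the weights is sufficient. For every weaker concave modulus of continuity, a problem is constructed for which each rescaling generates only a null set.

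**Key words:** *nonsmooth multiobjective optimization, strong Kuhn-Tucker conditions, Geoffrion properly efficient solution, nonlinear weighted sum, convexification*

**Mathematics Subject Classification:** *90C29, 90C46, 26B25*

## 1 Introduction

Positive weights play two roles in multiobjective optimization. They are the multipliers of the objectives in the strong Kuhn-Tucker conditions, and they define weighted sums whose minimizers are properly efficient. For convex problems the two roles agree under a constraint qualification (see [6]).

The first role survives without convexity. Maeda [11] and Burachik and Rizvi [2] obtained positive multipliers under regularity conditions, and Zhao [17] did so for Geoffrion properly efficient solutions of locally Lipschitz problems. To save the second role, one replaces each objective $f_i$ by $\varphi_i\circ f_i$, with $\varphi_i$ strictly increasing, and minimizes $\sum_i w_i\varphi_i(f_i(x))$. Li [9] and Li and Biswal [10] proved that powers and exponentials convexify sufficiently smooth efficient frontiers (see also [7]). Zarepisheh, Khorram and Pardalos [15] generated properly efficient solutions in this way under generalized convexity. Conditions under which a transformation preserves proper efficiency are given in [14, 16]. These results give sufficient conditions. To our knowledge, it has not been determined which problems can be handled by *some* rescaling.

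Zhao [17, Section 4] presents the strong Kuhn-Tucker conditions as the convexity-free alternative to nonlinear weighted sums. We show that, for three or more objectives, the multipliers also govern what such sums can achieve. The rescalings may be singular or discontinuous.

1. At almost every value that is properly efficient in both scales, the weights in the two scales are related by the chain rule (Theorem 3.1). No regularity condition is assumed.
2. For a compact feasible set, and near a compact set of efficient values covered by the generalized Cottle condition of [17], the weights define an explicit *normal scale*. Some rescaling makes weighted sums generate this part of the frontier if and only if the frontier has *bounded concave variation* in the normal scale (Theorem 4.7). For piecewise affine data, the concave creases must lie in level sets of the objectives (Corollary 4.8).
3. In this setting Lipschitz weights always pass the test. With any weaker concave modulus of continuity, every rescaling may miss almost the whole frontier (Theorem 4.11).

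The first result is a measurable counterpart of the rigidity of smooth webs proved by Dufour and Jean [4]. The second is in the spirit of Kannai's criteria [8] for concavifying a single utility function. The last step of our construction of a rescaling uses the exponential device of [9, 10].

## 2 Preliminaries

We write $x\leqq y$ if $x_i\le y_i$ for all $i$, and $x>y$ if $x_i>y_i$ for all $i$. The unit vectors are $e_i$, and $e=\sum_i e_i$. The projection $\pi_k$ deletes the $k$-th coordinate. Cubes have sides parallel to the axes, and $|A|$ is the Lebesgue measure of $A$. The contingent cone is $T(A,x)$. The Clarke derivative and subdifferential are $h^\circ(x,d)$ and $\partial_c h(x)$ (see [3]). Consider

$$\text{(P)}\qquad \min f(x)=(f_1(x),\dots,f_l(x))\quad\text{s.t. } g_j(x)\le 0,\ j=1,\dots,m,$$

where all functions are locally Lipschitz on $\mathbb R^n$ and $l\ge2$. Let $I=\{1,\dots,l\}$, let $S$ be the feasible set, let $J(x)$ be the set of active constraints, and put $Y=f(S)$.

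**Definition 2.1** ([6])**.** A value $y\in Y$ is *efficient* if $z\in Y$ and $z\leqq y$ imply $z=y$. It is *properly efficient* if, for some $M\ge1$,
$$\max_i(y_i-z_i)\le M\max_j(z_j-y_j)\quad\text{for all } z\in Y.\tag{2.1}$$
The set of these values is $E$, and $E_M$ is the subset with constant $M$.

For $y,z\in E_M$ and $k\in I$, (2.1) gives
$$|y_k-z_k|\le M\max_{j\ne k}|y_j-z_j|.\tag{2.2}$$
For subsets of $Y$, the terms *null* and *almost every* refer to $(l-1)$-dimensional Hausdorff measure. By (2.2), each $\pi_k$ is bi-Lipschitz on $E_M$. Hence $A\subseteq E_M$ is null if and only if $|\pi_kA|=0$. In particular, $\{y\in E\mid y_i\in N\}$ is null whenever $N\subseteq\mathbb R$ and $|N|=0$.

**Definition 2.2.** A *scale* is a map $\varphi(y)=(\varphi_1(y_1),\dots,\varphi_l(y_l))$ with every $\varphi_i:\mathbb R\to\mathbb R$ strictly increasing. It is *convex*, or *bi-Lipschitz*, if every $\varphi_i$ is. We write $E^\varphi$ for the set of $y\in Y$ such that $\varphi(y)$ is properly efficient in $\varphi(Y)$. The scale *generates* $y\in Y$ if $y$ minimizes $\langle w,\varphi(\cdot)\rangle$ over $Y$ for some $w>0$. The set of generated values is $W^\varphi$.

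Scales preserve efficiency, and $W^\varphi\subseteq E^\varphi$ by [6]. The sets $E$, $E^\varphi$ and $W^\varphi$ are Borel. Indeed, $Y$ is $\sigma$-compact, and bounding $M$ or the ratios $w_i/w_j$ gives a closed condition on $y$ or $\varphi(y)$.

**Definition 2.3.** A *weight vector* of $Y$ at $y$ is a vector $\lambda\in\mathbb R^l_+$ with $\sum_i\lambda_i=1$ and $\langle\lambda,v\rangle\ge0$ for all $v\in T(Y,y)$. When it is unique, it is denoted by $\lambda(y)$.

Below, BV means equal almost everywhere to a function of bounded variation.

**Lemma 2.4** ([1, 5, 12, 13])**.**

(i) *Let $h$ be a finite convex function on an open convex set. Then $\nabla h$ is locally BV. For almost every $u$, one has $|p-\nabla h(u)|=O(|v-u|)$ as $v\to u$ with $p\in\partial_c h(v)$.*

(ii) *Bi-Lipschitz changes of variables and composition with Lipschitz functions preserve local BV. Integrating a BV function on a cube over all variables but one gives a BV function.*

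(iii) (Tietze) *An open connected subset of $\mathbb R^l$ that has a local supporting hyperplane at every boundary point is convex.*

The next lemma is a standard consequence of Rademacher's theorem and separation. It justifies calling $\lambda(y)$ the vector of strong Kuhn-Tucker weights.

**Lemma 2.5.** (i) *At almost every $y\in E$ there is exactly one weight vector, and $\lambda(y)>0$.*

(ii) *Let $\bar x\in S$, and let $\lambda$ be a weight vector at $f(\bar x)$. Let $D$ be the convex cone generated by the sets $\partial_cg_j(\bar x)$, $j\in J(\bar x)$. Assume that $D$ is closed and that its polar lies in $T(S,\bar x)$. Then*
$$0\in\sum_{i\in I}\lambda_i\partial_cf_i(\bar x)+D.$$

*Proof.* (i) Assume $E\neq\varnothing$ and put
$$H(u)=\inf_{z\in Y}\max_i(z_i-u_i).\tag{2.3}$$
Then $H$ is Lipschitz, $H(u+te)=H(u)-t$, $H\le0$ on $Y$, and $H=0$ on $E$. The set $\{H=0\}$ is a Lipschitz graph over $e^\perp$. Hence, for almost every $y\in E$, $H$ is differentiable at $y$ and the projection of $y$ to $e^\perp$ is a density point of the projection of $E$.

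At such a point, $\lambda=-\nabla H(y)$ is a weight vector. It is the only one, because $T(E,y)$ is the whole hyperplane $\lambda^\perp$. Let $y\in E_M$, $z\in Y$, $t>0$ and $a=\max_j(z_j-y_j)$. Then
$$\max_k(z-y+te_i)_k\ge\max\{a,\,t-Ma\}\ge t/(M+1).$$
Thus $\lambda_i\ge1/(M+1)$.

(ii) For $d\in T(S,\bar x)$, the corresponding difference quotients of $f$ have a cluster point $v\in T(Y,f(\bar x))$ with $v_i\le f_i^\circ(\bar x,d)$. So $\sum_i\lambda_if_i^\circ(\bar x,d)\ge0$. If the conclusion failed, separation would give a vector $d$ in the polar of $D$ that violates this inequality. □

For a nondecreasing $\phi:\mathbb R\to\mathbb R$, write $\Delta\phi(t,r)=\phi(t+r)-\phi(t-r)$. The following lemma is the key to Section 3.

**Lemma 2.6.** *Let $\phi$ be nondecreasing, let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, and let $A\subseteq\mathbb R$ be compact with $|A|>0$. Assume that, for some $C\ge1$ and $r_0>0$,*
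$$\Delta\phi(t,r)\le C\omega(Cr),\qquad \omega(r)\le C\Delta\phi(t,Cr)\qquad(t\in A,\ 0<r<r_0).$$
*Then $\liminf_{r\to0^+}\Delta\phi(t,r)/r>0$ for every $t\in A$.*

*Proof.* Take a density point $t_0\in A$ and an integer $N\ge4C^2$. Divide $[t_0-Cr,t_0+Cr]$ into $N$ equal intervals. For small $r$ each of them meets $A$, so $\phi$ increases on each by at most $C\omega(2C^2r/N)\le C\omega(r/2)$. Hence
$$\omega(r)\le C^2N\,\omega(r/2)\quad\text{for small } r.$$
Let $\mu$ be the Lebesgue-Stieltjes measure of $\phi$. This doubling property and the hypotheses give
$$\mu((t-r,t+r))\asymp\Delta\phi(t,r)\asymp\omega(r),\tag{2.4}$$
where $\asymp$ means comparability with constants independent of $t\in A$ and of small $r$.

Let $A_r$ be the open $r$-neighborhood of $A$, and put $V(r)=\mu(A_r)$. Since $|A|>0$, a maximal $2r$-separated subset of $A$ has $\asymp1/r$ points. The intervals of radius $r$ about these points are disjoint, and those of radius $3r$ cover $A_r$. Therefore
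$$V(r)\asymp\omega(r)/r.\tag{2.5}$$

Next take a maximal $r$-separated subset of $A_{2r}\setminus A_r$. The intervals of radius $r/2$ about its points are disjoint and lie in $A_{4r}\setminus A_{r/2}$. So it has at most $\alpha(r)/r$ points, where $\alpha(r)=|A_{4r}\setminus A_{r/2}|$. The intervals of radius $r$ about these points cover $A_{2r}\setminus A_r$, and each lies in an interval of radius $3r$ centered in $A$. By (2.4) and (2.5),
$$V(2r)\le(1+C'\alpha(r))\,V(r)$$
for a constant $C'$ and all small $r$.

For $r=2^{-k}$, each point belongs to at most three of the sets $A_{4r}\setminus A_{r/2}$. Thus $\sum_{k\ge1}\alpha(2^{-k})<\infty$, and $V(2^{-k})$ is bounded away from zero. The conclusion follows from (2.5) and (2.4). □

## 3 Invariance of Strong Kuhn-Tucker Weights

A strictly increasing function may have derivative zero almost everywhere. A change of scale could therefore conceivably preserve proper efficiency while producing unrelated weights. In this section we exclude this for $l\ge3$, apart from a null set.

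**Theorem 3.1.** *Let $l\ge3$ and let $\varphi$ be any scale. For almost every $y\in E\cap E^\varphi$, the derivatives $\varphi_i'(y_i)$ exist and satisfy*
$$0<\varphi_i'(y_i)<\infty,\qquad i\in I.$$
*Moreover, for almost every such $y$, the set $\varphi(Y)$ has exactly one weight vector $\lambda^\varphi$ at $\varphi(y)$, it is positive, and*
$$\frac{\lambda_i(y)}{\lambda_j(y)}=\frac{\varphi_i'(y_i)}{\varphi_j'(y_j)}\cdot\frac{\lambda^\varphi_i}{\lambda^\varphi_j},\qquad i,j\in I.\tag{3.1}$$

*Proof.* Fix an integer $M$. It suffices to treat the set $A$ of those $y\in E_M$ for which $\varphi(y)$ satisfies (2.1) in $\varphi(Y)$ with the same $M$. By Lebesgue's theorem, all $\varphi_i'(y_i)$ exist and are finite for almost every $y\in A$.

Fix $i\ne j$. By Fubini's theorem and the density theorem, almost every point of $\pi_jA$ is a density point of the section of $\pi_jA$ along the $i$-th axis. Let $y\in A$ project to such a point. For all small $r$ there are $z^+,z^-\in A$ that differ from $y$ only in the coordinates $i,j$ and satisfy
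$$r\le z_i^+-y_i\le2r,\qquad r\le y_i-z_i^-\le2r.$$
By (2.2), $|z_j^\pm-y_j|\le2Mr$. Proper efficiency of $\varphi(z^+)$ gives
$$\varphi_i(z_i^+)-\varphi_i(z_i^-)\le M\big(\varphi_j(z_j^-)-\varphi_j(z_j^+)\big).$$
Consequently, for almost every $y\in A$, all $i\ne j$ and all small $r$,
$$\Delta\varphi_i(y_i,r)\le M\,\Delta\varphi_j(y_j,2Mr).\tag{3.2}$$

Suppose that $\varphi_1'(y_1)=0$ on a non-null subset of $A$. This subset contains a non-null Borel set $A'$ on which (3.2) holds for all rational $r<2r_0$, with one $r_0>0$. By monotonicity, (3.2) then holds on $A'$ for all real $r<r_0$, with $4Mr$ in place of $2Mr$.

Now we use the third objective. Since $|\pi_3A'|>0$, some line parallel to the first axis meets $\pi_3A'$ in a set of positive length. Take a compact subset of positive length. On this line $y_2$ has a constant value $s$. By (3.2) for the pairs $(1,2)$ and $(2,1)$, Lemma 2.6 applies with
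$$\phi=\varphi_1,\qquad \omega(r)=\Delta\varphi_2(s,r),\qquad C=4M.$$
Its conclusion contradicts $\varphi_1'(y_1)=0$. The other indices are treated in the same way.

Finally, let all $\varphi_i'(y_i)$ be positive and finite. By strict monotonicity, $\varphi(z)\to\varphi(y)$ if and only if $z\to y$. Hence
$$T(\varphi(Y),\varphi(y))=\operatorname{diag}(\varphi_i'(y_i))\,T(Y,y).$$
Lemma 2.5(i) gives the remaining assertions. □

**Remark 3.2.** Take four values satisfying (3.1) whose $(i,j)$-coordinates are the corners $(s_a,t_b)$, $a,b\in\{1,2\}$, of a rectangle. Let $\rho_{ab}$ be the corresponding ratios $\lambda_i/\lambda_j$. Then $\rho_{11}\rho_{22}/(\rho_{12}\rho_{21})$ is the same in both scales. In this sense the weights carry information that depends only on the orderings induced by the objectives. The next example shows that $l\ge3$ is needed in Theorem 3.1.

**Example 3.3.** Let $f(x)=(x,-x)$ and $S=[0,1]$. Let $\sigma$ be continuous and strictly increasing, with $\sigma'=0$ almost everywhere. For $\varphi_1=\sigma$ and $\varphi_2(t)=-\sigma(-t)$, we have $E=E^\varphi=W^\varphi=Y$, but the derivatives vanish almost everywhere. Note also that the graph of any decreasing homeomorphism $h$ of $\mathbb R$ is mapped to a line by the scale $(-h,\mathrm{id})$.

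**Corollary 3.4.** *Let $l\ge3$ and let $\varphi$ be any scale. Up to a null set, $E\cap W^\varphi$ is a countable union of Borel sets on each of which all the functions*
$$y\mapsto\log\frac{\lambda_i(y)}{\lambda_j(y)}-\log\varphi_i'(y_i)+\log\varphi_j'(y_j)\tag{3.3}$$
*are Lipschitz.*

*Proof.* Fix an integer $N$. Consider the pairs $(y,w)$ such that $w\in[1/N,N]^l$, $w_l=1$ and $y$ minimizes $\langle w,\varphi(\cdot)\rangle$ over $Y$. We may assume that such pairs exist. Taking the supremum over them, define
$$h(u)=\sup\Big\{\varphi_l(y_l)-\sum_{i<l}w_i(u_i-\varphi_i(y_i))\Big\},\qquad u\in\mathbb R^{l-1}.$$
Then $h$ is finite and convex, and $-\pi_lw\in\partial_ch(\pi_l\varphi(y))$ for each pair.

Let $A$ be the set of $y\in E$ that occur in a pair and satisfy the conclusions of Theorem 3.1. On $A$, the vector $w=w(y)$ is determined by (3.1), and (3.3) equals $\log(w_i/w_j)$. The derivatives of $\varphi$ are positive and finite on $A$. Hence $A$ is a countable union of sets on which $\pi_l\circ\varphi$ is bi-Lipschitz.

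It follows that, for almost every $y\in A$, the estimate of Lemma 2.4(i) holds at $\pi_l\varphi(y)$. Since $w$ is bounded, there is then an integer $L$ with $|w(z)-w(y)|\le L|z-y|$ for all $z\in A$. For fixed $N$ and $L$, these points $y$ form a Borel set on which (3.3) is Lipschitz. □

## 4 Nonlinear Weighted Sums

Throughout this section $S$ is compact. We use the following condition from [17] at a point $\bar x\in S$.

(GCRC) For each $i\in I$ there is $d^i$ with $f_k^\circ(\bar x,d^i)<0$ for all $k\ne i$ and $g_j^\circ(\bar x,d^i)<0$ for all $j\in J(\bar x)$.

This condition contains the Mangasarian-Fromovitz condition, so it implies the assumptions on $D$ in Lemma 2.5(ii).

**Definition 4.1.** A value $\bar y\in Y$ is *regular* if there are an open cube $B$ centered at $\bar y$, a number $c\in(0,1]$ and a function $G:B\to\mathbb R$ such that $G(\bar y)=0$, $(Y+\mathbb R^l_+)\cap B=\{G\le0\}$, and
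$$ct\le G(u)-G(u+te_i)\le t\qquad(i\in I,\ t\ge0,\ u,\,u+te_i\in B).\tag{4.1}$$
The set of regular values is $\Sigma$.

Bi-Lipschitz scales clearly preserve regularity.

**Lemma 4.2.** (i) *If $\bar y$ is efficient and (GCRC) holds at every $x\in S$ with $f(x)=\bar y$, then $\bar y\in\Sigma$.*

(ii) *Let $\bar y\in\Sigma$. Then $\bar y\in E$. The efficient values in $B$ are exactly the zeros of $G$, and they are regular. Near $\bar y$, the set $\Sigma$ is a Lipschitz graph over an open subset of each coordinate hyperplane. For $y\in\Sigma$ near $\bar y$, $i\ne j$ and small $\tau>0$,*
$$y+\tau e_i-\sigma e_j\in\Sigma\quad\text{for some }\sigma\in[c\tau,\tau/c].\tag{4.2}$$
*Every weight vector at such a point $y$ satisfies $\lambda_i\ge c\lambda_j$.*

*Proof.* (i) Take $G=H$ from (2.3). Only the first inequality in (4.1) needs proof. By (GCRC) and compactness, there are $\gamma,L,s_0>0$ with the following property. For each feasible $x$ near $S\cap f^{-1}(\bar y)$ and each $i$, there is $d$ such that, for $0<s<s_0$,
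$$x+sd\in S,\qquad f_i(x+sd)\le f_i(x)+Ls,\qquad f_k(x+sd)\le f_k(x)-\gamma s\quad(k\ne i).$$
Since $\bar y$ is efficient and $S$ is compact, the minimizers of $\max_k(f_k(x)-u_k)$ over $S$ approach $S\cap f^{-1}(\bar y)$ as $u\to\bar y$. Hence $H(u+(L+\gamma)se_i)\le H(u)-\gamma s$ for $u$ near $\bar y$. This is (4.1) with $c=\gamma/(L+\gamma)$.

(ii) Let $G(u)=0$. Some $z\in Y$ satisfies $z\leqq u$. Any such $z$ equals $u$, because $G(u-te_i)>0$ for small $t>0$. So $u$ is an efficient value, and it is regular. If $u\in Y$ and $G(u)<0$, then $G(u-te_1)\le0$ for small $t$, so $u$ is not efficient.

The graph property and (4.2) follow from (4.1) and the intermediate value theorem. Letting $\tau\to0$ in (4.2) gives $\lambda_i\ge c\lambda_j$. Finally, for $z\in Y\cap B$,
$$0\ge G(z)\ge c\sum_i(\bar y_i-z_i)^+-\sum_i(z_i-\bar y_i)^+.$$
On the compact set $Y\setminus B$, the function $\max_j(z_j-\bar y_j)$ has a positive lower bound. Thus (2.1) holds at $\bar y$. □

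The number $\langle\lambda(y),y-z\rangle$ measures by how much $z$ beats $y$ in the weighted sum formed with the weights of $y$. We compare the total of such amounts with the overlap of the pairs on the individual axes. For real $a,b$, put
$$\kappa_{a,b}(t)=\begin{cases}|b-t|,&\min\{a,b\}\le t\le\max\{a,b\},\\0,&\text{otherwise.}\end{cases}$$

**Definition 4.3.** $Y$ has *bounded concave variation* (BCV) at $\bar y\in\Sigma$ if there are a neighborhood $\Gamma$ of $\bar y$ in $\Sigma$, a subset $\Gamma_0\subseteq\Gamma$ of full measure and $V\in[0,\infty)$ such that
$$\sum_kc_k\langle\lambda(y^k),y^k-z^k\rangle\le V\max_{i\in I,\ t\in\mathbb R}\ \sum_kc_k\,\kappa_{y_i^k,z_i^k}(t)$$
for all finite families $y^k\in\Gamma_0$, $z^k\in\Gamma$, $c_k\ge0$.

**Lemma 4.4.** *(BCV) holds at $\bar y$ if and only if there are finite nonnegative Borel measures $\mu_1,\dots,\mu_l$ on $\mathbb R$ such that*
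$$\langle\lambda(y),y-z\rangle\le\sum_i\int\kappa_{y_i,z_i}\,d\mu_i\tag{4.3}$$
*for almost every $y$ and all $z$ in a neighborhood of $\bar y$ in $\Sigma$.*

*Proof.* Summing (4.3) gives (BCV) with $V=\sum_i\mu_i(\mathbb R)$.

Conversely, fix finitely many pairs in $\Gamma_0\times\Gamma$. The kernels are piecewise affine and upper semicontinuous. So the maximum in Definition 4.3 is attained at one of the finitely many numbers $y_i^k,z_i^k$. Linear programming duality gives measures supported on these numbers, of total mass at most $V$, that satisfy (4.3) for the chosen pairs.

The $l$-tuples of nonnegative measures of total mass at most $V$ on a fixed compact interval form a weak\* compact set. Each inequality (4.3) defines a closed subset, again by upper semicontinuity. These subsets have the finite intersection property, so they have a common point. □

**Lemma 4.5.** *Let $K\subseteq\Sigma$ be compact. Assume that each $\bar y\in K$ has a neighborhood $\Gamma$ in $\Sigma$ and finite nonnegative measures $\mu_i$ with the following property. For almost every $y\in\Gamma$, (4.3) holds for all $z\in\Gamma$ such that $(y_i-\bar y_i)(z_i-\bar y_i)\ge0$ for every $i$. Then a convex scale generates a neighborhood of $K$ in $\Sigma$.*

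*Proof.* *Step 1: one orthant.* Fix $\bar y\in K$ and translate it to $0$. Decrease $c$ so that also $\lambda_i\ge c$ near $0$. We first consider only those $y$ for which the hypothesis holds and each $y_i$ is nonzero and is not an atom of $\mu_i$. These points are dense in $\Sigma$ near $0$.

For the pairs in the hypothesis, $\kappa_{y_i,z_i}(0)=0$. So we may delete any atom at $0$. After shrinking $B$ and restricting the measures, we may assume that $\Gamma=\Sigma\cap B$ and $\mu_i(\mathbb R)\le c/2$. Put
$$a_i(t)=\frac2c\,\mu_i((-\infty,t])\in[0,1],\qquad \chi_i'(t)=\begin{cases}\exp a_i(t),&t<0,\\ 9c^{-2}\exp a_i(t),&t\ge0.\end{cases}$$
This defines a convex bi-Lipschitz scale $\chi$. Fix $y$, let $O$ be the closed orthant containing it, and set
$$F(u)=\sum_i\frac{\lambda_i(y)}{\chi_i'(y_i)}\big(\chi_i(u_i)-\chi_i(y_i)\big).$$
For $|v|\le1$, the number $\exp v-1$ has the sign of $v$ and absolute value at least $|v|/2$. Hence, for $z\in\Gamma\cap O$,
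$$F(z)-\langle\lambda(y),z-y\rangle\ge\frac c2\sum_i\int_{y_i}^{z_i}\big(a_i(t)-a_i(y_i)\big)\,dt=\sum_i\int\kappa_{y_i,z_i}\,d\mu_i.$$
By (4.3), $F\ge0$ on $\Gamma\cap O$.

*Step 2: the other orthants.* On the half-axis containing $y_i$, the slope of $F$ in $u_i$ lies in $[c/3,3]$. On the opposite half-axis, it is at least $3/c$ if $y_i<0$ and at most $c^2/3$ if $y_i>0$.

Let $z\in Y$ be near $0$, and let $z'$ be its projection onto $O$. Put
$$\alpha=\sum_{i:\,y_i<0<z_i}z_i,\qquad\beta=\sum_{i:\,z_i<0<y_i}|z_i|.$$
Then
$$G(z')\le\alpha-c\beta,\qquad F(z)\ge F(z')+3\alpha/c-c^2\beta/3.$$
Since $y$ and $0$ are distinct efficient values, there are indices $p,q$ with $y_p>0>y_q$. The point $z''=z'+(\alpha/c)e_p-c\beta e_q$ lies in $O$ and satisfies
$$G(z'')\le0,\qquad F(z'')\le F(z')+3\alpha/c-c^2\beta/3\le F(z).$$
Decrease the $q$-th coordinate of $z''$ until $G=0$. The point stays in $O$, and $F$ does not increase. All points used have norm at most $C|z|$, with $C$ depending only on $c$ and $l$. So they lie in $B$ when $z$ is small, and Step 1 gives $F(z)\ge0$.

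Thus there is a cube $B'$ centered at $\bar y$ such that each $y\in\Sigma\cap B'$ minimizes $\langle w,\chi(\cdot)\rangle$ over $Y\cap B'$ for some $w\in[c^3/27,1]^l$. This has been shown for a dense set of $y$, and it extends to all $y$ by taking limits.

*Step 3: global minimality.* Choose finitely many such cubes $B'_\nu$, with scales $\chi^\nu$, so that the concentric open cubes of half the radius cover $K$. Let $K'$ be the part of $\Sigma$ in the closures of these smaller cubes. It is a compact neighborhood of $K$ in $\Sigma$.

Using right derivatives, define a convex scale $\chi$ by $\chi_i'=\prod_\nu(\chi_i^\nu)'$. For each $\nu$, the quotient $b_i=\chi_i'/(\chi_i^\nu)'$ is nondecreasing, so
$$\chi_i(z_i)-\chi_i(y_i)\ge b_i(y_i)\big(\chi_i^\nu(z_i)-\chi_i^\nu(y_i)\big).$$
Hence there are $\rho,\gamma>0$ such that each $y\in K'$ has weights $w_i\ge\gamma$, with sum $1$, satisfying
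$$\langle w,\chi(z)-\chi(y)\rangle\ge0\qquad(z\in Y,\ |z-y|<\rho).$$
By efficiency and compactness, there is $\varepsilon>0$ such that $\max_i(\chi_i(z_i)-\chi_i(y_i))\ge\varepsilon$ whenever $y\in K'$, $z\in Y$ and $|z-y|\ge\rho$. Choose $P>0$ with $\gamma\exp(P\varepsilon)\ge1$. Then
$$\sum_iw_i\exp\big(P\chi_i(z_i)-P\chi_i(y_i)\big)\ge1\qquad\text{for all } z\in Y.$$
For $|z-y|<\rho$ this follows from $\exp v\ge1+v$, and otherwise from the choice of $P$. So the convex scale $(\exp(P\chi_i))_{i\in I}$ generates $K'$. □

(BCV) in the given scale is not necessary, since a rough bi-Lipschitz rescaling of a linear problem can destroy it. Formula (3.1) suggests how to undo such a rescaling: average $\log(\lambda_i/\lambda_j)$ over the level sets of the $i$-th objective.

**Definition 4.6.** Let $l\ge3$, let $K\subseteq\Sigma$ be compact, and let $r>0$ be small. Cover $K$ by finitely many open cubes of radius $r$ with centers $y^\nu\in K$. For $i\in I$, let $j=i+1$ and $k=i+2$, modulo $l$. By Lemma 4.2, each point $u$ of the closed cube of radius $r$ about $\pi_ky^\nu$ is the projection of a unique $y(u)\in\Sigma$, and $|y(u)-y^\nu|=O(r)$ uniformly over $K$.

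For almost every $t$ with $|t-y_i^\nu|\le r$, let $\theta_i^\nu(t)$ be the mean value of
$$\log\big(\lambda_i(y(u))/\lambda_j(y(u))\big)$$
over the section $\{u_i=t\}$ of that cube. Put $\theta_i(t)=\theta_i^\nu(t)$ for the first $\nu$ with $|t-y_i^\nu|\le r$, and put $\theta_i(t)=0$ if there is no such $\nu$. The bi-Lipschitz scale
$$\psi_i(t)=\int_0^t\exp\theta_i(s)\,ds,\qquad i\in I,$$
is called a *normal scale of size $r$* for $K$.

**Theorem 4.7.** *Let $l\ge3$, let $S$ be compact, and let $K$ be a compact set of regular values. For instance, $K$ may be a compact set of efficient values such that (GCRC) holds on $S\cap f^{-1}(K)$. The following statements are equivalent.*

(i) *Some scale generates all efficient values in a neighborhood of $K$.*

(ii) *For every normal scale $\psi$ of sufficiently small size, $\psi(Y)$ satisfies (BCV) at every point of $\psi(K)$.*

(iii) *For some bi-Lipschitz scale $\psi$, the set $\psi(Y)$ satisfies (BCV) at every point of $\psi(K)$.*

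*For any $\psi$ as in (iii), the scale in (i) can be taken to be $\chi\circ\psi$ with $\chi$ convex. If $\lambda$ is locally BV near $K$ in the graph coordinates of $\Sigma$, then (i) holds if and only if $Y$ itself satisfies (BCV) at every point of $K$.*

*Proof.* Clearly (ii) implies (iii). Lemmas 4.4 and 4.5, applied to the problem with objective $\psi\circ f$, show that (iii) implies (i) with a scale of the stated form.

Assume (i). Let $\varphi$ generate an open neighborhood $\Gamma$ of $K$ in $\Sigma$, with weights $w(y)$. In Steps 1 to 3 we work near an arbitrary $\bar y\in\Gamma$.

*Step 1: the ratios $w_j/w_i$ are bounded.* Compare $y$ with the point in (4.2), for a fixed small $\tau$. This gives
$$w_i(y)\big(\varphi_i(y_i+\tau)-\varphi_i(y_i)\big)\ge w_j(y)\big(\varphi_j(y_j)-\varphi_j(y_j-c\tau)\big).$$
The increment on the left is bounded above. The increment on the right has a positive lower bound, because $[y_j-c\tau,y_j]$ contains one of finitely many fixed intervals of length $c\tau/2$. So $w_j/w_i\le C$ near $\bar y$.

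*Step 2: $\varphi_i$ is bi-Lipschitz near $\bar y_i$.* Choose distinct indices $i,j,k$. Since $\Sigma$ is a graph over the $k$-th coordinate hyperplane, every $(s,t)$ near $(\bar y_i,\bar y_j)$ equals $(y_i,y_j)$ for some $y\in\Gamma$ near $\bar y$. For all small $\tau$, both $y$ and the point in (4.2) are generated. Comparing each with the other and using Step 1, we get
$$C^{-1}\big(\varphi_j(t)-\varphi_j(t-c\tau)\big)\le\varphi_i(s+\tau)-\varphi_i(s)\le C\big(\varphi_j(t)-\varphi_j(t-\tau/c)\big).$$
Integrate in $t$ over a fixed small interval $[a,b]$. As $\sigma\to0^+$,
$$\int_a^b\big(\varphi_j(t)-\varphi_j(t-\sigma)\big)\,dt=\int_{b-\sigma}^b\varphi_j-\int_{a-\sigma}^a\varphi_j\asymp\sigma.$$
Hence $\varphi_i(s+\tau)-\varphi_i(s)\asymp\tau$, uniformly for $s$ near $\bar y_i$.

*Step 3: the weights factor.* By Step 2, near $\varphi(\bar y)$ the set $\varphi(\Sigma)$ is the graph of a function $h$ on an open box in the $k$-th coordinate hyperplane. At every point, $h$ has an affine support with slope $-\pi_kw/w_k$. So $h$ is convex. Its partial derivatives are bounded and bounded away from zero by Step 1. By Lemma 2.4 and Step 2, $\log(w_i/w_j)$ is a locally BV function of $\pi_ky$.

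At almost every $y$, the scale $\varphi$ is differentiable and the weight vector is unique. There $(w_i\varphi_i'(y_i))_{i\in I}$ is proportional to $\lambda(y)$, so
$$\log\frac{\lambda_i}{\lambda_j}=\log\varphi_i'(y_i)-\log\varphi_j'(y_j)+\log\frac{w_i}{w_j}.\tag{4.4}$$

*Step 4: passage to a normal scale.* If $r$ is small, all points $y(u)$ in Definition 4.6 lie in $\Gamma$, whichever centers are chosen. Average (4.4) over the section $\{u_i=t\}$. The mean of the second term on the right does not depend on $t$. The mean of the third term is BV in $t$ by Lemma 2.4(ii). Thus $\theta_i^\nu-\log\varphi_i'$ is BV on $[y_i^\nu-r,y_i^\nu+r]$.

There are finitely many such intervals, so $\theta_i-\log\varphi_i'$ is BV near $\bar y_i$ for every $\bar y\in K$. Hence $\eta_i=\varphi_i\circ\psi_i^{-1}$ is bi-Lipschitz near $\psi_i(\bar y_i)$, and its distributional second derivative there is a finite signed measure $\eta_i''$.

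Replace $Y$ by $\psi(Y)$, so that $\eta$ is the generating scale. For almost every $y$ near the point considered, no $y_i$ is an atom of $\eta_i''$, and the generating weights can be normalized as $w_i=\lambda_i(y)/\eta_i'(y_i)\le C$. For all nearby $z\in\Sigma$,
$$0\le\langle w,\eta(z)-\eta(y)\rangle=\langle\lambda(y),z-y\rangle+\sum_iw_i\int\kappa_{y_i,z_i}\,d\eta_i''.$$
This gives (4.3) with $\mu_i=C|\eta_i''|$. Lemma 4.4 now yields (ii).

If $\lambda$ is locally BV, then each $\theta_i^\nu$ is BV, and therefore so is $\log\varphi_i'$ near $\bar y_i$. The last argument then applies with $\psi$ equal to the identity. This proves the final assertion. □

For piecewise affine data the criterion becomes geometric. We call a regular value *concave* if it has no weight vector.

**Corollary 4.8.** *Under the assumptions of Theorem 4.7, let all $f_i$ and $g_j$ be piecewise affine with finitely many pieces. Then (i) holds if and only if the concave values in some neighborhood of $K$ lie in finitely many hyperplanes of the form $\{y_i=\mathrm{const}\}$.*

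*Proof.* Here $Y$ is a finite union of polytopes, and $\lambda$ is locally BV. Near $K$, the concave values form a finite union of convex sets.

Suppose that (i) holds. By Theorem 4.7, the generating scale can be taken convex. It is then differentiable, with positive derivatives, outside countably many hyperplanes of the stated form. A generated value outside these hyperplanes has a weight vector. A convex set covered by countably many hyperplanes lies in one of them, so finitely many suffice.

Conversely, fix $\bar y\in K$. Shrink $B$ so that the concave values in $B$ lie in $\bigcup_i\{y_i=\bar y_i\}$. Let $O$ be an open orthant with vertex $\bar y$ that meets $\Sigma\cap B$, and put $\Omega=\{u\in O\cap B\mid G(u)<0\}$. This open set is connected, since any two of its points are joined by segments to their coordinatewise maximum.

Near each of its points $y$, the set $Y$ coincides with $y+T(Y,y)$. A point of $\Omega$ near $y\in\Sigma\cap O\cap B$ lies above a nearby point of $\Sigma$. So a weight vector at $y$ supports $\Omega$ locally. The other boundary points of $\Omega$ are supported by faces of $O\cap B$. By Lemma 2.4(iii), $\Omega$ is convex.

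The orthant $O$ is positive in at least one coordinate, so (4.1) gives $\Sigma\cap B\cap\operatorname{cl}O\subseteq\operatorname{cl}\Omega$. Hence the hypothesis of Lemma 4.5 holds with all $\mu_i=0$. □

**Remark 4.9.** If $\lambda$ is Lipschitz near $K$, then $\Sigma$ is of class $C^{1,1}$ there, and $\langle\lambda(y),y-z\rangle\le C|y-z|^2$ locally. Since $\int\kappa_{a,b}\,dt=(b-a)^2/2$, (4.3) holds with multiples of Lebesgue measure on a bounded interval. This is the smooth situation of [9, 10]. The following example shows both outcomes beyond it.

**Example 4.10.** Let $S$ be a closed cube in $\mathbb R^{l-1}$ centered at $0$, described by its linear inequalities, and let
$$f(x)=(x_1,\dots,x_{l-1},h(x)).\tag{4.5}$$
Assume that all Clarke subgradients of $h$ on $S$ lie in $[-2,-a]^{l-1}$ for some $a>0$. By the mean value theorem, $Y=E_M$ for some $M$. (GCRC) holds in the interior of $S$: take $d^l=-\sum_{k<l}e_k$ and, for $i<l$, take $d^i=e_i-\delta\sum_{k<l,\,k\ne i}e_k$ with $\delta>0$ small. Now let $l=3$, $S=[-0.1,0.1]^2$ and $K=\{0\}$.

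(a) Let $h(x)=-x_1-x_2-\frac12|x_1-x_2|$. The values $(t,t,-2t)$ near $0$ are concave, because the contingent cone contains $(1,-1,-1)$ and $(-1,1,-1)$. By Corollary 4.8, no scale generates a neighborhood of $0$.

(b) Let $h(x)=-x_1-x_2-|x|^{3/2}$. No $C^2$ scale with positive derivatives generates $0$. Indeed, the first-order condition would make the increment of the weighted sum a positive multiple of $-|x|^{3/2}+O(|x|^2)$. So exponentials fail, as do powers of the objectives shifted to be positive. However, for $y=f(x)$ and $z=f(x')$ with $x\ne x'$,
$$\langle\lambda(y),y-z\rangle\le\frac{C|x-x'|^2}{(|x|+|x'|)^{1/2}}\le2C\sum_{i=1}^2\int_{-1}^1\kappa_{y_i,z_i}(t)\,|t|^{-1/2}\,dt.$$
Thus (BCV) holds, and a convex scale generates a neighborhood of $0$.

Finally, we show that the Lipschitz modulus in Remark 4.9 cannot be weakened, even if one only asks to generate a set of positive measure.

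**Theorem 4.11.** *Let $l\ge3$. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and increasing, with $\omega(0)=0$ and $\omega(r)/r\to\infty$ as $r\to0^+$. There is a $C^1$ problem (4.5) on $S=[-1,1]^{l-1}$ with the following properties.*

(i) *All feasible points are properly efficient with a common constant, and (GCRC) holds at all interior points.*

(ii) *At interior points the normalized strong Kuhn-Tucker multiplier is unique, and it has modulus of continuity $O(\omega)$.*

(iii) *For every scale $\varphi$, the set $W^\varphi$ is null.*

*Proof.* Choose positive integers $N_k$ inductively so that $N_{k+1}$ is a multiple of $2N_k$ and the numbers $\varepsilon_k=2^{-k}\omega(1/N_k)$ satisfy
$$\varepsilon_kN_k\ge k\Big(1+\sum_{j<k}\varepsilon_jN_j\Big).\tag{4.6}$$
Put $\Theta(u)=\sum_{k\ge1}\varepsilon_k\cos(2\pi N_ku)$. Concavity and monotonicity give $\omega(1/N)\min\{1,Nr\}\le\omega(r)$. Hence $|\Theta(u)-\Theta(v)|\le2\pi\omega(|u-v|)$. Define
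$$q(u)=\tanh\frac{\Theta(u)}2,\qquad h(x)=-\sum_{i<l}x_i-\int_0^{x_1-x_2}q(u)\,du.$$
Since $\sup|q|<1$, Example 4.10 gives (i). At interior points, both the multiplier and the weight vector are proportional to $(1+q,1-q,1,\dots,1)$, where $q=q(x_1-x_2)$. This gives (ii), and
$$\log(\lambda_1/\lambda_2)=\Theta(x_1-x_2).$$

Suppose that $W^\varphi$ is not null. By Corollary 3.4, there are a compact set $A\subseteq S$ with $|A|>0$ and real functions $b_1,b_2$ such that $\Theta(x_1-x_2)-b_1(x_1)+b_2(x_2)$ is Lipschitz on $A$, say with constant $L$.

Let $\delta=1/(2N_k)$. For large $k$, the set $A\cap(A-\delta e_1)$ has measure at least $|A|/2$. So some line parallel to the second axis meets it in a set of length at least $a=2^{1-l}|A|$. On this line $x_1$ is fixed. Hence $\Theta(u+\delta)-\Theta(u)$ is within $L\delta$ of a constant for all $u$ in a subset of $[-2,2]$ of length at least $a$.

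In this difference, the terms with index $j>k$ vanish. The $k$-th term equals $-2\varepsilon_k\cos(2\pi N_ku)$. The earlier terms contribute at most $2\pi\delta\sum_{j<k}\varepsilon_jN_j$ in absolute value. By (4.6), $\cos(2\pi N_ku)$ is therefore within $O(1/k)$ of a constant on that subset.

However, the set $\{u\in[-2,2]:|\cos(2\pi Nu)-\beta|\le s\}$ has length $O(\sqrt s)$, uniformly in $\beta\in\mathbb R$ and in the positive integer $N$. Letting $k\to\infty$ contradicts $a>0$. □

## 5 Concluding Remarks

With at least three objectives, a change of scale can alter the ratios of strong Kuhn-Tucker weights only by one-variable factors, at almost every value that is properly efficient in both scales. For a compact feasible set, the weights also decide whether any nonlinear weighted sum generates the frontier near a compact set of regular values. Theorem 3.1 needs no regularity, but Theorem 4.7 does. In particular, Theorem 4.7 does not cover the relative boundary of the frontier or frontiers of dimension below $l-1$. A criterion for these cases remains to be found.
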